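# CLUSTER ROBUST ESTIMATES FOR BLOCK EIGENSOLVERS WITH COLUMN-DEPENDENT PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp Ritz value estimates for the preconditioned inverse subspace iteration require one linear preconditioner for the whole block. We ask what remains true for a symmetric and positive definite matrix pair if every Ritz vector has its own preconditioner or inner solver, with relative accuracy $\gamma<1$ in the energy norm. Single Ritz values can then get worse, and the usual condition on the largest initial Ritz value no longer excludes a wrong limit. We show that the reciprocal Ritz values still increase in the sense of weak majorization. If the sum of their errors is smaller than the gap between the reciprocal eigenvalues at the end of the block, then this sum satisfies a one-step estimate with the same form and the same sharp factor as for a single vector. Under the same condition, each Ritz value converges with its cluster robust factor, up to an explicit, possibly large constant which is independent of the block size and of the gaps inside the block. The estimates also hold for block steepest descent and LOBPCG.

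## 1. Introduction

Let $A,M\in\mathbb R^{n\times n}$ be symmetric and positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(A,M)$. The basic preconditioned method for computing the first $s<n$ of them is the preconditioned inverse subspace iteration

$$\operatorname{span}\{X^{(\ell+1)}\}=\operatorname{span}\{X^{(\ell)}-TR^{(\ell)}\},\qquad \|I-TA\|_A\le\gamma<1. \tag{1.1}$$

The columns $x_k$ of $X^{(\ell)}$ are $M$-orthonormal Ritz vectors with Ritz values $\vartheta_1\le\dots\le\vartheta_s$, and the columns of $R^{(\ell)}$ are $Ax_k-\vartheta_kMx_k$. We mark the quantities of the next step by a prime. By results of Neymeyr [8] and of Knyazev and Neymeyr [5], no Ritz value increases, and $\vartheta_j\in(\lambda_i,\lambda_{i+1})$ implies

$$\frac{\vartheta_j'-\lambda_i}{\lambda_{i+1}-\vartheta_j'}\le\Big(\gamma+(1-\gamma)\frac{\lambda_i}{\lambda_{i+1}}\Big)^2\,\frac{\vartheta_j-\lambda_i}{\lambda_{i+1}-\vartheta_j}. \tag{1.2}$$

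For clustered eigenvalues one wants the ratio $\lambda_j/\lambda_{s+1}$ in the factor. Bramble, Pasciak and Knyazev [3] obtain it under an initial condition which depends on the gaps inside the block. Ovtchinnikov [9] avoids these gaps by estimating sums of reciprocal Ritz values, with a factor which involves Ritz values and angles of the current iterate; see the discussion in [14]. Zhou and Neymeyr [14] prove a concise multistep estimate for each Ritz value, in which $\gamma$ is replaced by a parameter defined through auxiliary vectors. They treat optimized step sizes in [15].

Our question comes from two remarks in [14]. The first is that (1.1) performs one step of a vector iteration on each Ritz vector. The second, in Experiment II, is that $\gamma$ can be determined numerically by comparing the computed and the exact update column by column. *Is such columnwise information enough for a convergence theory?* We therefore study the update

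$$x_k'=x_k-d_k,\qquad \|d_k-d_k^*\|_A\le\gamma_k\|d_k^*\|_A,\qquad d_k^*=A^{-1}(Ax_k-\vartheta_kMx_k), \tag{1.3}$$

with no relation between the vectors $d_k$. This situation arises if each $d_k$ is computed by its own inner conjugate gradient iteration, or by a preconditioner $T_k$ which depends on $\vartheta_k$.

The next iterate is extracted by the Rayleigh-Ritz procedure from any trial subspace of dimension at least $s$ which contains $x_1',\dots,x_s'$. We speak of the *basic iteration* if the trial subspace has dimension $s$. Block steepest descent and LOBPCG [4] use larger trial subspaces which contain all $x_k$ and $d_k$. For them the scaling of $d_k$ is irrelevant, and the condition $\sin\angle_A(d_k,d_k^*)\le\gamma_k$ suffices.

For $s=1$, the known theory covers (1.3); cf. [1, 13]. For $s>1$, the proof of (1.2) applies the vector theory to a linear combination of the columns, and (1.3) gives no relative error bound for such a combination. Column-dependent preconditioners of domain decomposition type are analyzed in [6] for a particular two-level Jacobi-Davidson method, and inexact block solves with sufficiently small tolerances in [11]. We know of no sharp estimate for (1.3) with arbitrary $\gamma_k<1$.

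### 1.1. New estimates

Let $\gamma_k=\gamma<1$ for all $k$ in this subsection, and put

$$\delta_j=\sum_{k=1}^j\big(\lambda_k^{-1}-\vartheta_k^{-1}\big),\qquad g=\lambda_s^{-1}-\lambda_{s+1}^{-1},\qquad \sigma_j=\gamma_j+(1-\gamma_j)\frac{\lambda_j}{\lambda_{s+1}}. \tag{1.4}$$

The classical statements do not carry over to the basic iteration. The estimate (1.2) fails for every $s\ge2$ and $\gamma>0$. If $\gamma>1/\sqrt s$, then $\vartheta_s$ can increase arbitrarily close to the solution. For every $\gamma>0$, there is an example with $s=2$ in which the limit is wrong although $\vartheta_s^{(0)}<\lambda_{s+1}$.

This suggests that the inner accuracy must grow with the block size. We show that it need not, once sums of errors are considered. None of the sums $\delta_1,\dots,\delta_s$ ever increases (Theorem 2.2). Our main estimate (Theorem 2.6) states that $\delta_s<g$ implies

$$\frac{\delta_s'}{g-\delta_s'}\le\sigma_s^2\,\frac{\delta_s}{g-\delta_s}. \tag{1.5}$$

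For $s=1$ this is (1.2) with $i=1$. The factor is sharp and does not depend on the iterate, and the estimate appears to be new even for (1.1). The assumption $\delta_s<g$ is stronger than $\vartheta_s<\lambda_{s+1}$. As a convergence condition for all spectra and all $\gamma<1$, it cannot be relaxed to $\delta_s<(1+\varepsilon)g$, even for initial subspaces with arbitrarily small angles to the target subspace.

The individual cluster robust factors are preserved as well. If $\delta_s^{(0)}<g$, then Theorem 3.3 gives, for all $j\le s$ and $L\ge0$,

$$\lambda_j^{-1}-\big(\vartheta_j^{(L)}\big)^{-1}\le\exp\Big(\frac{20\,\Delta^{1/3}}{\sigma_j^2(1-\sigma_s)^2}\Big)\,\sigma_j^{2L}\,\delta_s^{(0)},\qquad \Delta=\frac{\delta_s^{(0)}}{g-\delta_s^{(0)}}. \tag{1.6}$$

No auxiliary quality parameter occurs. The constant can be large and is not claimed to be sharp. It falls below 2 if the estimate is started after an explicit number of steps, which is independent of the gaps inside the block (Theorem 3.4).

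### 1.2. Notation

As in [14], we pass to $H=A^{-1/2}MA^{-1/2}$, with eigenvalues $\mu_k=\lambda_k^{-1}$ and orthonormal eigenvectors $z_k$. The vectors $y_k=\vartheta_k^{-1/2}A^{1/2}x_k$ are orthonormal Ritz vectors of $H$ with Ritz values $\theta_k=\vartheta_k^{-1}$. We write $\mathcal Y_m=\operatorname{span}\{y_1,\dots,y_m\}$. The residuals $r_k=Hy_k-\theta_ky_k$ are orthogonal to $\mathcal Y_s$. For $y_k'=\vartheta_k^{-3/2}A^{1/2}x_k'$, the update (1.3) becomes

$$y_k'=Hy_k-e_k,\qquad \|e_k\|\le\gamma_k\|r_k\|, \tag{1.7}$$

with the Euclidean norm. Every such $e_k$ is the image of $r_k$ under a multiple of a reflection with norm at most $\gamma_k$. Hence it is produced by some symmetric and positive definite $T_k$ with $\|I-T_kA\|_A\le\gamma_k$.

From now on $0\le\gamma_1\le\dots\le\gamma_s<1$. The proofs of the estimates use the bounds in (1.7) only through their consequence

$$\sum_{k=1}^m\frac{\|e_k\|^2}{\theta_k}\le\gamma_m^2\sum_{k=1}^m\frac{\|r_k\|^2}{\theta_k},\qquad m=1,\dots,s. \tag{1.8}$$

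For an $m$-dimensional subspace $\mathcal V$ with orthogonal projector $P_{\mathcal V}$, let

$$\tau(\mathcal V)=\operatorname{tr}(P_{\mathcal V}H),\qquad \delta(\mathcal V)=\mu_1+\dots+\mu_m-\tau(\mathcal V).$$

Then $\delta_m=\delta(\mathcal Y_m)$, and $0\le\delta_1\le\dots\le\delta_s$ because $\theta_k\le\mu_k$. The trial subspace contains an $m$-dimensional subspace $\mathcal W_m$ with $y_1',\dots,y_m'\in\mathcal W_m$. Ky Fan's maximum principle gives

$$\delta_m'\le\delta(\mathcal W_m). \tag{1.9}$$

We also need the standard inequality

$$\delta(\mathcal V)\ge(\mu_m-\mu_{m+1})\,\big\|(I-P_{\mathcal V})[z_1,\dots,z_m]\big\|_F^2. \tag{1.10}$$

It follows from $\delta(\mathcal V)=\sum_{i\le m}\mu_i(1-p_i)-\sum_{i>m}\mu_ip_i$, where the numbers $p_i=\|P_{\mathcal V}z_i\|^2$ have the sum $m$.

### 1.3. Aim and overview

The analysis in [8, 14] follows a vector iteration embedded in the block. We work with a least-squares problem instead, which involves the errors $e_k$ only through their norms. In section 2 this yields the majorization property and, with a suitable shift, the estimate (1.5). In section 3 we apply the resulting inequality to a deflated matrix and derive (1.6). Section 4 contains the counterexamples and the sharpness results, all by exact calculation.

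## 2. Sums of Ritz values

Lemmas 2.1, 2.4 and 2.5 are proved for positive semidefinite $H$, since the deflated matrix in section 3 is singular.

### 2.1. A least-squares inequality

The reading of subspace iteration as alternating least squares is well known, see e.g. [12]. The orthogonal splitting in the next proof is a common device in low-rank approximation [2]. Here we apply it to a shifted matrix and use that the Ritz basis makes the resulting weights diagonal.

**Lemma 2.1.** *Let $H$ be positive semidefinite and $\theta_m>0$. Let $\mathcal W$ be an $m$-dimensional subspace which contains $Hy_k-e_k$ for $k\le m$, with arbitrary vectors $e_k$. For $\alpha>0$ put $\mathcal U=H(H+\alpha I)^{-1/2}\mathcal Y_m$, and for $\alpha=0$ put $\mathcal U=H^{1/2}\mathcal Y_m$. Then $\dim\mathcal U=m$ and*

$$\tau(\mathcal W)\ge\tau(\mathcal U)-\sum_{k=1}^m\Big(1+\frac{\alpha}{\theta_k}\Big)\frac{\|e_k\|^2}{\theta_k}. \tag{2.1}$$

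*Proof.* Let $Y=[y_1,\dots,y_m]$, $E=[e_1,\dots,e_m]$, $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m)$ and $K=(H+\alpha I)^{1/2}$. Let $U=HK^{-1}Y$, or $U=H^{1/2}Y$ if $\alpha=0$. Then

$$KU=HY,\qquad (KY)^TU=\Theta,\qquad (KY)^T(KY)=\Theta+\alpha I.$$

Projecting the columns of $U$ onto $\operatorname{span}\{KY\}$ shows that

$$U^TU\succeq\Theta(\Theta+\alpha I)^{-1}\Theta\succ0.$$

Thus $U$ has full rank, and $U^+=(U^TU)^{-1}U^T$ satisfies

$$\|EU^+\|_F^2=\operatorname{tr}\big(E(U^TU)^{-1}E^T\big)\le\sum_{k=1}^m\frac{\theta_k+\alpha}{\theta_k^2}\|e_k\|^2.$$

Next,

$$K-(HY-E)U^+=K(I-P_{\mathcal U})+EU^+.$$

The two terms on the right are orthogonal in the Frobenius inner product because $U^+(I-P_{\mathcal U})=0$. The columns of $(HY-E)U^+$ lie in $\mathcal W$. Therefore

$$\|(I-P_{\mathcal W})K\|_F^2\le\|K(I-P_{\mathcal U})\|_F^2+\|EU^+\|_F^2.$$

The left side equals $\operatorname{tr}K^2-m\alpha-\tau(\mathcal W)$, and the first term on the right equals $\operatorname{tr}K^2-m\alpha-\tau(\mathcal U)$. This proves (2.1). □

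### 2.2. Majorization

The basis $H^{1/2}Y$ has the Gram matrix $\Theta$, so that

$$\tau(H^{1/2}\mathcal Y_m)=\operatorname{tr}(\Theta^{-1}Y^TH^2Y)=\sum_{k=1}^m\Big(\theta_k+\frac{\|r_k\|^2}{\theta_k}\Big). \tag{2.2}$$

Together with (1.9) and Lemma 2.1 for $\alpha=0$, this proves the following replacement for the monotonicity of the Ritz values.

**Theorem 2.2.** *For every step (1.7) and every $m\le s$,*

$$\sum_{k=1}^m\theta_k'\ \ge\ \sum_{k=1}^m\Big(\theta_k+\frac{\|r_k\|^2-\|e_k\|^2}{\theta_k}\Big). \tag{2.3}$$

*In particular $\delta_m'\le\delta_m$ for all $m$, that is, the new Ritz values weakly majorize the old ones.*

**Corollary 2.3.** *Consider an iteration with steps (1.7).*

(a) *For every initial subspace, all residuals tend to zero, and each Ritz value converges to some eigenvalue.*

(b) *If every trial subspace contains the current iterate and $\theta_s^{(0)}>\mu_{s+1}$, then*

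$$\delta_s^{(\ell)}\le\Big(\gamma_s^2+(1-\gamma_s^2)\frac{\mu_{s+1}}{\theta_s^{(0)}}\Big)^{\ell}\,\delta_s^{(0)}. \tag{2.4}$$

*Proof.* By (2.3) and (1.8),

$$\delta_s-\delta_s'\ge(1-\gamma_s^2)\sum_{k=1}^s\|r_k\|^2/\theta_k. \tag{2.5}$$

(a) Summing (2.5) over the steps shows that the residuals tend to zero. Each sequence $(\delta_m^{(\ell)})_\ell$ is monotone and bounded. Hence each Ritz value converges, and its limit is an eigenvalue.

(b) We use the trace form of Lehmann's bounds; cf. [10, Chapter 10]. The matrix $B=H-\mu_{s+1}I$ has exactly $s$ positive eigenvalues and is positive definite on $\mathcal Y_s$. It is therefore negative semidefinite on the $B$-orthogonal complement of $\mathcal Y_s$. With $Y=[y_1,\dots,y_s]$, this means $B\preceq BY(Y^TBY)^{-1}Y^TB$. We compare the sum of the $s$ largest eigenvalues of $B$ with the trace of the right side and obtain

$$\delta_s\le\sum_{k=1}^s\frac{\|r_k\|^2}{\theta_k-\mu_{s+1}}\le\Big(1-\frac{\mu_{s+1}}{\theta_s}\Big)^{-1}\sum_{k=1}^s\frac{\|r_k\|^2}{\theta_k}.$$

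By the assumption on the trial subspaces, $\theta_s^{(\ell)}\ge\theta_s^{(0)}$ in every step. Now (2.5) gives (2.4). □

### 2.3. A sharp one-step estimate

In the next two lemmas we fix $m<n$ and numbers $\mu,\nu$ with

$$\mu_m\ge\mu>\nu\ge\mu_{m+1},\qquad \nu>0,\qquad h=\mu-\nu. \tag{2.6}$$

For $0<\kappa\le1$ and $0\le\xi<h$, let

$$F_\kappa(\xi)=\frac{\kappa h\xi}{h-(1-\kappa)\xi}.$$

This function multiplies $\xi/(h-\xi)$ by $\kappa$. It satisfies

$$F_\kappa\circ F_{\tilde\kappa}=F_{\kappa\tilde\kappa},\qquad \frac{dF_\kappa}{d\xi}\ge\kappa,\qquad \xi-F_\kappa(\xi)\ge(1-\kappa)\frac{h-\xi}{h}\,\xi. \tag{2.7}$$

We first treat exact filters, using the classical description of a subspace by the minors of a basis.

**Lemma 2.4.** *Let $H$ be positive semidefinite. Let $f\ge0$ be nondecreasing on $[0,\infty)$ with $f(\nu)>0$, and put $\kappa=f(\nu)/f(\mu)$. If $\dim\mathcal V=m$ and $\delta(\mathcal V)<h$, then $f(H)^{1/2}\mathcal V$ has dimension $m$ and*

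$$\delta\big(f(H)^{1/2}\mathcal V\big)\le F_\kappa\big(\delta(\mathcal V)\big).$$

*Proof.* Let $V$ be a basis matrix of $\mathcal V$ in eigenvector coordinates. For an index set $J$ with $m$ elements, let $p_J$ be the square of the minor of $V$ with rows $J$. The Cauchy-Binet formula gives

$$\det\big(V^T(I+tH)V\big)=\sum_Jp_J\prod_{i\in J}(1+t\mu_i).$$

The logarithmic derivative at $t=0$ shows that $\delta(\mathcal V)=\sum_Jp_Jc_J/\sum_Jp_J$, where $c_J=\sum_{i\le m}\mu_i-\sum_{i\in J}\mu_i$. We have $c_J=0$ for $J_0=\{1,\dots,m\}$ and $c_J\ge h$ otherwise. Hence

$$\frac{\delta(\mathcal V)}{h-\delta(\mathcal V)}=\frac{\sum_{J\ne J_0}p_Jc_J}{p_{J_0}h-\sum_{J\ne J_0}p_J(c_J-h)}.$$

The last denominator is positive if and only if $\delta(\mathcal V)<h$. In particular $p_{J_0}>0$.

The filter multiplies $p_J$ by $\prod_{i\in J}f(\mu_i)$. After a common rescaling, $p_{J_0}$ is unchanged and every other $p_J$ is multiplied by at most $\kappa\le1$. So the rank is preserved, the numerator is multiplied by at most $\kappa$, and the denominator does not decrease. □

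**Lemma 2.5.** *In the setting of Lemma 2.1 and (2.6), let $\delta(\mathcal Y_m)<h$, and let (1.8) hold for the index $m$ with $\gamma_m=\gamma\in[0,1)$. Then*

$$\delta(\mathcal W)\le F_{\sigma^2}\big(\delta(\mathcal Y_m)\big),\qquad \sigma=\gamma+(1-\gamma)\frac\nu\mu.$$

*Proof.* By continuity in $\gamma$ we may assume $\gamma>0$. Write

$$\delta(\mathcal Y_m)=qh,\qquad p=1-q,\qquad t=p\mu+q\nu=\mu-qh.$$

Then $\theta_k\ge\mu_k-qh\ge t>\nu$ for $k\le m$. Put $\xi=\delta(H^{1/2}\mathcal Y_m)$. By (2.2), and by Lemma 2.4 with $f(\zeta)=\zeta$,

$$\sum_{k=1}^m\frac{\|r_k\|^2}{\theta_k}=qh-\xi,\qquad \xi\le\xi_*:=F_{\nu/\mu}(qh)=\frac{qh\nu}{t}.$$

We choose the shift $\alpha=\nu(1-\gamma)/\gamma$. The subspace $\mathcal U$ of Lemma 2.1 arises from $H^{1/2}\mathcal Y_m$ by the filter $f(\zeta)=\zeta/(\zeta+\alpha)$, for which $f(\nu)/f(\mu)=\sigma$. Lemma 2.4 gives $\delta(\mathcal U)\le F_\sigma(\xi)$. Thus (2.1) and (1.8) imply

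$$\delta(\mathcal W)\le F_\sigma(\xi)+\beta(qh-\xi),\qquad \beta=\gamma^2\Big(1+\frac\alpha t\Big)=\gamma\,\frac{p\sigma\mu+q\nu}{t}. \tag{2.8}$$

Since $\beta\le\gamma\le\sigma$, the bound is nondecreasing in $\xi$ by (2.7). We may therefore replace $\xi$ by $\xi_*$.

We have $qh-\xi_*=pqh^2/t$ and $\sigma\mu-\nu=\gamma h$. Consequently,

$$\begin{aligned}
F_{\sigma^2}(qh)-F_\sigma(\xi_*)&=\frac{\sigma^2qh}{p+q\sigma^2}-\frac{\sigma\nu qh}{p\mu+q\sigma\nu}\\
&=\frac{\sigma\gamma\,pqh^2}{(p+q\sigma^2)(p\mu+q\sigma\nu)}\ \ge\ \frac{\sigma\gamma}{p+q\sigma}\,(qh-\xi_*).
\end{aligned}$$

It remains to check that $\beta\le\sigma\gamma/(p+q\sigma)$. This follows from

$$\sigma t-(p+q\sigma)(p\sigma\mu+q\nu)=pq(1-\sigma)(\sigma\mu-\nu)\ge0.\qquad\square$$

**Theorem 2.6.** *If $\delta_s<g=\mu_s-\mu_{s+1}$, then the vectors $y_1',\dots,y_s'$ of a step (1.7) are linearly independent, $\delta_s'<g$, and*

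$$\frac{\delta_s'}{g-\delta_s'}\le\Big(\gamma_s+(1-\gamma_s)\frac{\mu_{s+1}}{\mu_s}\Big)^2\frac{\delta_s}{g-\delta_s}. \tag{2.9}$$

*Proof.* Apply Lemma 2.5 with $m=s$, $\mu=\mu_s$ and $\nu=\mu_{s+1}$, and use (1.9). If the $y_k'$ were dependent, the subspace $\mathcal W$ in that lemma could be chosen to contain $z_n$. This would give $\delta(\mathcal W)\ge g$, which contradicts the lemma. □

*Remark 2.7.* The theorem needs (1.8) only for $m=s$. Some columns may therefore be left unchanged, which corresponds to $e_k=r_k$. If the updated columns have accuracy $\gamma$ and carry at least the fraction $\phi>0$ of $\sum_k\|r_k\|^2/\theta_k$, then (2.9) holds with $\gamma_s^2=1-\phi(1-\gamma^2)$.

## 3. Cluster robust factors for individual Ritz values

Theorem 2.6 gives the factor $\sigma_s$ for all Ritz values together. We now derive the factors $\sigma_1\le\dots\le\sigma_s$ of (1.4). We use the convention $\theta_{s+1}=0$.

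### 3.1. Deflation of the trailing columns

In [14], the eigenvalues $\mu_{m+1},\dots,\mu_s$ are skipped by intersecting the iterate with an invariant subspace. This mixes the columns, so that (1.8) would be lost. We keep the first $m$ columns and modify the matrix.

**Lemma 3.1.** *Let $j\le m\le s$ and $\mu_j>\theta_{m+1}$. Then every step (1.7) satisfies*

$$\delta_m'\le\delta_m-\Big(1-\sigma_m^2-\frac{8\omega}{\mu_m}\Big)\delta_j,\qquad \omega=\frac{\mu_j}{\mu_j-\theta_{m+1}}\,\delta_s. \tag{3.1}$$

*Proof.* Put $g_m=\mu_m-\mu_{s+1}$. Note that $\omega\ge\delta_s$ and $1-\sigma_m^2\le2g_m/\mu_m$. If $g_m\le4\omega$, the bracket in (3.1) is nonpositive, and Theorem 2.2 gives the claim. So let $g_m>4\omega$, and put

$$\mu=\mu_m-\delta_s,\qquad \nu=\mu_{s+1}+\delta_s,\qquad h=\mu-\nu=g_m-2\delta_s>2\omega.$$

*(i) The deflated matrix.* Let $Q=I-P_{\mathcal Y_s}$ and

$$\widetilde H=H-\sum_{k=m+1}^s\theta_k^{-1}Hy_ky_k^TH.$$

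The vectors $\theta_k^{-1/2}H^{1/2}y_k$ are orthonormal, so that $0\preceq\widetilde H\preceq H$. Moreover, $\widetilde Hy_k=Hy_k$ for $k\le m$ and $\widetilde Hy_k=0$ for $m<k\le s$. The first $m$ columns thus have the same Ritz values, residuals and errors for $\widetilde H$ as for $H$.

Let $\widetilde\mu_1\ge\dots\ge\widetilde\mu_n$ be the eigenvalues of $\widetilde H$. Then $\widetilde\mu_m\ge\theta_m\ge\mu$. For a unit vector $v\perp\mathcal Y_s$, Ky Fan's principle on $\mathcal Y_s+\operatorname{span}\{v\}$ gives $v^THv\le\nu$. For $v\perp\mathcal Y_m$ it follows that

$$v^T\widetilde Hv=(Qv)^T\widetilde H(Qv)\le\nu\|v\|^2.$$

Hence $\widetilde\mu_{m+1}\le\nu$. Finally, $\widetilde\delta=\sum_{k\le m}(\widetilde\mu_k-\theta_k)$ satisfies $\widetilde\delta\le\delta_s\le\omega<h$.

Lemma 2.5 therefore applies to $\widetilde H$. Its factor $\sigma$ satisfies $\sigma\ge\sigma_m$ and $1-\sigma\ge(1-\sigma_m)h/g_m$, so that $1-\sigma^2\ge(1-\sigma_m^2)h/g_m$. Using (1.9), $H\succeq\widetilde H$ and (2.7), we obtain

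$$\delta_m-\delta_m'\ge\operatorname{tr}(P_{\mathcal W_m}\widetilde H)-\sum_{k=1}^m\theta_k\ge\widetilde\delta-F_{\sigma^2}(\widetilde\delta)\ge(1-\sigma_m^2)\frac{h-\omega}{g_m}\,\widetilde\delta. \tag{3.2}$$

*(ii) A matrix whose leading eigenvalues dominate those of $H$.* Let $\widehat H=\widetilde H+\omega Q$, with eigenvalues $\widehat\mu_1\ge\dots\ge\widehat\mu_n$. We claim that $\widehat\mu_i\ge\mu_i$ for $i\le j$.

Write $v=u+\sum_{k=m+1}^sc_ky_k$ with $u\perp y_{m+1},\dots,y_s$. For $t\ge\mu_j$, with all sums over $m<k\le s$,

$$\begin{aligned}
v^T(H-tI)v&=u^T(H-tI)u+\sum\big(2c_k\,r_k^Tu-(t-\theta_k)c_k^2\big)\\
&\le u^T(\widetilde H-tI)u+\sum\frac{t}{t-\theta_k}\,\frac{(r_k^Tu)^2}{\theta_k}\\
&\le u^T(\widehat H-tI)u.
\end{aligned}$$

The last step uses $r_k=Qr_k$ and $\sum_{k\le s}\|r_k\|^2/\theta_k\le\delta_s$, which follows from (2.2).

Take $t=\mu_i$ and $0\ne v\in\operatorname{span}\{z_1,\dots,z_i\}$. The left side is then nonnegative, and the first line shows that $u\ne0$. So $\widehat H-\mu_iI$ is positive semidefinite on an $i$-dimensional subspace, which proves the claim.

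*(iii) Comparison of the sums.* The Ritz values of $\widehat H$ in $\mathcal Y_m$ are $\theta_1,\dots,\theta_m$. Together with (ii), this gives

$$\widehat\delta:=\sum_{k\le m}(\widehat\mu_k-\theta_k)\ge\delta_j.$$

Let the columns of $\widehat Z$ be orthonormal eigenvectors for $\widehat\mu_1,\dots,\widehat\mu_m$. Since $\widehat\mu_m-\widehat\mu_{m+1}\ge h-\omega$, the inequality (1.10) for $\widehat H$ yields $\|Q\widehat Z\|_F^2\le\widehat\delta/(h-\omega)$. By Ky Fan's principle for $\widetilde H$,

$$\widetilde\delta\ge\widehat\delta-\omega\|Q\widehat Z\|_F^2\ge\frac{h-2\omega}{h-\omega}\,\delta_j.$$

We insert this in (3.2) and use $h-2\omega\ge g_m-4\omega$. Then

$$\delta_m-\delta_m'\ge(1-\sigma_m^2)\Big(1-\frac{4\omega}{g_m}\Big)\delta_j\ge\Big(1-\sigma_m^2-\frac{8\omega}{\mu_m}\Big)\delta_j.\qquad\square$$

### 3.2. One-step estimates

The choice $m=j$ in Lemma 3.1 needs a gap behind $\mu_j$. Averaging over several choices removes this requirement.

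**Theorem 3.2.** *Every step (1.7) has the following properties for $j\le s$.*

(a) *If $\mu_j>\theta_{j+1}$, then*

$$\delta_j'\le\Big(\sigma_j^2+\frac{8\,\delta_s}{\mu_j-\theta_{j+1}}\Big)\delta_j. \tag{3.3}$$

(b) *Let $0<w<1$, and let $m\le s$ be the largest index with $\mu_m\ge(1-w)\mu_j$. Then*

$$\delta_j'\le\Big(\sigma_m^2+7\sqrt{\frac{\delta_s}{w\mu_s}}\Big)\delta_m. \tag{3.4}$$

*Proof.* Part (a) is (3.1) with $m=j$.

For (b), let $\eta=(\delta_s/(w\mu_s))^{1/2}$. If $\eta=0$ or $\eta\ge1/7$, the claim follows from $\delta_j'\le\delta_j\le\delta_m\le\delta_s$. Otherwise put $N=\lceil1/(3\eta)\rceil$ and $t_i=(1-iw/N)\mu_j$ for $i=0,\dots,N$. Let $m_i\le s$ be the largest index with $\mu_{m_i}\ge t_i$. Then $j\le m_0\le\dots\le m_N=m$, and

$$\mu_{m_{i-1}}\ge t_{i-1}>t_i>\theta_{m_i+1}\qquad(i=1,\dots,N).$$

Lemma 3.1 applies to the pair $(m_{i-1},m_i)$ with $\omega\le\delta_s\,t_{i-1}/(t_{i-1}-t_i)\le N\delta_s/w$. It gives

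$$\delta_j'\le\delta_{m_i}'\le\delta_{m_i}-\delta_{m_{i-1}}+(\sigma_m^2+8N\eta^2)\,\delta_m.$$

The average over $i=1,\dots,N$ yields $\delta_j'\le(\sigma_m^2+8N\eta^2+1/N)\,\delta_m$. Finally,

$$8N\eta^2+1/N\le\tfrac83\eta+8\eta^2+3\eta<7\eta.\qquad\square$$

### 3.3. Multistep estimates

Each application of (3.4) may enlarge the index. We choose the widths $w$ so small that the accumulated change of the factor stays bounded.

**Theorem 3.3.** *Consider an iteration with steps (1.7) and $\delta_s^{(0)}<g$, and put $\Delta=\delta_s^{(0)}/(g-\delta_s^{(0)})$. Fix $j\le s$, and assume that $\Lambda\ge0$ satisfies*

$$\sigma_m/\sigma_j\le(\mu_j/\mu_m)^\Lambda\qquad\text{for } m=j,\dots,s. \tag{3.5}$$

*If $\gamma_j=\dots=\gamma_s$, one can take $\Lambda=1$. Then, for all $L\ge0$,*

$$\mu_j-\theta_j^{(L)}\le\delta_j^{(L)}\le\exp\Big(\frac{5(\Lambda+3)\,\Delta^{1/3}}{\sigma_j^2(1-\sigma_s)^2}\Big)\,\sigma_j^{2L}\,\delta_s^{(0)}. \tag{3.6}$$

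*Proof.* For equal accuracies we have $\sigma_m\mu_m\le\sigma_j\mu_j$, which is (3.5) with $\Lambda=1$.

Put $a_\ell=(\delta_s^{(\ell)}/\mu_s)^{1/3}$. We may assume $a_\ell>0$ for $\ell\le L$, since otherwise $\delta_j^{(L)}=0$. Theorem 2.6 gives

$$a_\ell<1,\qquad a_\ell\le\Delta^{1/3}\sigma_s^{2\ell/3}.$$

We define indices backwards, starting with $j_L=j$. For $\ell<L$, let $j_\ell\le s$ be the largest index with $\mu_{j_\ell}\ge(1-a_\ell/2)\mu_{j_{\ell+1}}$. Since $7\sqrt2<10$, the estimate (3.4) with $w=a_\ell/2$ shows that

$$\delta_{j_{\ell+1}}^{(\ell+1)}\le\big(\sigma_{j_\ell}^2+10a_\ell\big)\,\delta_{j_\ell}^{(\ell)}.$$

From $(1-a_\ell/2)^{-1}\le e^{a_\ell}$ and (3.5) we get

$$\sigma_j\le\sigma_{j_\ell}\le\sigma_j\exp\Big(\Lambda\sum_{i=\ell}^{L-1}a_i\Big).$$

Multiplying the one-step bounds, we arrive at

$$\delta_j^{(L)}\le\sigma_j^{2L}\,\delta_s^{(0)}\exp\Big(\sum_{i=0}^{L-1}\big(2\Lambda(i+1)+10\sigma_j^{-2}\big)a_i\Big).$$

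Because $1-\sigma_s^{2/3}\ge\frac23(1-\sigma_s)$, the last sum is at most

$$\Delta^{1/3}\Big(\frac{9\Lambda}{2(1-\sigma_s)^2}+\frac{15}{\sigma_j^2(1-\sigma_s)}\Big).$$

This implies (3.6). □

The factor $\sigma_j$ does not contain $\gamma_{j+1},\dots,\gamma_s$. Suppose that $\gamma_j=\dots=\gamma_p$ for some $p$ with $j\le p<s$ and $\mu_{p+1}<\mu_j$. Then (3.5) holds with

$$\Lambda=\max\big\{1,\ \log(1/\sigma_j)/\log(\mu_j/\mu_{p+1})\big\},$$

whatever the values $\gamma_{p+1},\dots,\gamma_s<1$ are. Columns which only serve to enlarge the block, and whose eigenvalues are separated from $\mu_j$, may thus be treated by a cheaper solver. This affects the constant in (3.6), but not the factor.

### 3.4. Estimates with respect to $Ax=\lambda Mx$

We collect the results for equal accuracies in the notation (1.4).

**Theorem 3.4.** *Let $A,M$ be symmetric and positive definite. Let each iterate be obtained by the Rayleigh-Ritz procedure from a trial subspace which contains the vectors (1.3), with $\gamma_k=\gamma<1$ for all $k$.*

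(a) *For every initial subspace and every $j\le s$, the sums $\delta_j^{(\ell)}$ are nonincreasing in $\ell$.*

(b) *If $\delta_s^{(0)}<g$, then (1.5) holds in every step, and (1.6) holds for all $j\le s$ and $L\ge0$. If, in addition, the integer $L_0\ge0$ satisfies $\sigma_s^{2L_0}\Delta\le\big(\sigma_j(1-\sigma_s)/6\big)^6$, then*

$$\lambda_j^{-1}-\big(\vartheta_j^{(L)}\big)^{-1}\le2\Big(\gamma+(1-\gamma)\frac{\lambda_j}{\lambda_{s+1}}\Big)^{2(L-L_0)}\delta_s^{(L_0)}\qquad(L\ge L_0).$$

(c) *Let every trial subspace also contain the current iterate, as in block steepest descent and LOBPCG, and let $\vartheta_s^{(0)}<\lambda_{s+1}$. Then (b) applies with the $\ell$-th iterate as the initial subspace as soon as*

$$\big(\gamma^2+(1-\gamma^2)\,\vartheta_s^{(0)}/\lambda_{s+1}\big)^\ell\,\delta_s^{(0)}<g.$$

*Proof.* Part (a) is Theorem 2.2, and (c) is Corollary 2.3(b). Part (b) follows from Theorems 2.6 and 3.3. For its last assertion we start (3.6) at step $L_0$, where the constant is at most $e^{20/36}<2$. □

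## 4. Counterexamples and sharpness

All examples concern the basic iteration with $\gamma_k=\gamma\in(0,1)$.

**Example I: a multiple eigenvalue.** Let $H=\operatorname{diag}(\mu I_s,\nu I_s)$ with $\mu>\nu>0$, and let

$$y_k=\cos\varphi\;z_k+\sin\varphi\;z_{s+k},\qquad 0<\varphi<\pi/2.$$

All Ritz values exceed $\nu$. Moreover, $\|r_k\|=g\sin\varphi\cos\varphi$ and $\delta_s=sg\sin^2\varphi$.

Put $u=s^{-1/2}\sum_{k\le s}z_k$ and $v=s^{-1/2}\sum_{k\le s}z_{s+k}$. We give all columns the same error $e\in\operatorname{span}\{u,v\}$. It cancels in all combinations of the $y_k'$ whose coefficients have sum zero. These combinations undergo an exact step and are orthogonal to the invariant plane $\operatorname{span}\{u,v\}$. The remaining Ritz vector is a multiple of

$$s^{-1/2}\sum_ky_k'=\mu\cos\varphi\;u+\nu\sin\varphi\;v-\sqrt s\,e. \tag{4.1}$$

First take $e=-\gamma g\sin\varphi\cos\varphi\;v$. Then

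$$\frac{\mu-\theta_s'}{\theta_s'-\nu}=\Big(\widehat\gamma+(1-\widehat\gamma)\frac\nu\mu\Big)^2\,\frac{\mu-\theta_s}{\theta_s-\nu},\qquad \widehat\gamma=\sqrt s\,\gamma\cos\varphi.$$

For $s\ge2$ and small $\varphi$ this violates (1.2). If $\gamma>1/\sqrt s$, then $\theta_s'<\theta_s$ for all small $\varphi$.

Now take $e=s^{-1/2}\mu\cos\varphi\;u$. This satisfies (1.7) if and only if

$$\delta_s/g\ge\big(\gamma(1-\nu/\mu)\big)^{-2}. \tag{4.2}$$

The vector (4.1) is then a nonzero multiple of the eigenvector $v$. Even if all later steps are exact, $v$ stays in the iterate, and $\theta_s^{(\ell)}=\nu$ for all $\ell\ge1$.

The right side of (4.2) tends to 1 as $\gamma\to1$ and $\nu/\mu\to0$. With equality in (4.2), we have $\varphi\to0$ as $s\to\infty$. So for every $\varepsilon>0$ there is an example with a wrong limit in which $\delta_s^{(0)}<(1+\varepsilon)g$ and all initial principal angles are below $\varepsilon$.

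**Example II: a wrong limit for $s=2$ and arbitrarily small $\gamma$.** Let $H=\operatorname{diag}(\mu_1,\mu_2,\nu,\nu)$ and $\mu_2>\theta>\nu>0$. Choose unit vectors $a\in\operatorname{span}\{z_1,z_3\}$ and $b\in\operatorname{span}\{z_2,z_4\}$ with Rayleigh quotient $\theta$. Then $y_{1,2}=(a\pm b)/\sqrt2$ are orthonormal Ritz vectors with

$$\theta_1=\theta_2=\theta>\mu_3,\qquad \|r_k\|^2\ge\tfrac12(\mu_1-\theta)(\theta-\nu).$$

The errors $e_{1,2}=\pm\mu_2(z_2^Tb)z_2/\sqrt2$ satisfy (1.7) once $\mu_1$ is so large that $\gamma^2(\mu_1-\theta)(\theta-\nu)\ge\mu_2^2$. The new iterate is $\operatorname{span}\{Ha,z_4\}$. It is orthogonal to $z_2$ and remains so under exact steps.

**Example III: majorization is the exact constraint in a limit case.** Let $H$ be an orthogonal projector of rank $s$, with $n\ge2s$. This corresponds to one cluster with $\lambda_{s+1}\to\infty$. Let $\theta_s>0$. Then $\|r_k\|^2=\theta_k(1-\theta_k)$, and (2.3) shows that the new Ritz values weakly majorize the numbers

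$$b_k=1-\gamma^2(1-\theta_k).$$

Conversely, *every tuple $1\ge t_1\ge\dots\ge t_s>0$ which weakly majorizes $(b_k)$ is the tuple of new Ritz values for some step (1.7).*

We use two facts from [7, Chapters 5 and 9]. If $t$ weakly majorizes $b$, then $t$ majorizes some $c$ with $c\ge b$ componentwise. If $t$ majorizes $c$, then there is a real symmetric matrix $B$ with eigenvalues $t$ and diagonal $c$ (Horn's theorem).

The vectors $z_k=\theta_k^{-1/2}Hy_k$ form an orthonormal basis $Z$ of the range of $H$. Let $Z_0$ consist of $s$ orthonormal vectors in its kernel, and put

$$W=ZB^{1/2}+Z_0(I-B)^{1/2},\qquad y_k'=WW^THy_k.$$

Then $W^TW=I$ and $W^THW=B$. The $y_k'$ are the columns of $WB^{1/2}\Theta^{1/2}$. They span the range of $W$, whose Ritz values are $t_1,\dots,t_s$. Finally,

$$\|e_k\|^2=\theta_k(1-c_k)\le\theta_k(1-b_k)=\gamma^2\|r_k\|^2.$$

**Example IV: sharpness of the factors.** Here we use the extremal case of the vector theory [5]. Let $g>0$ and $\mu_j>\mu_{j+1}$. Take $y_k=z_k$ for $k\ne j$, let $y_j$ be a multiple of $z_j+\epsilon z_{s+1}$ with small $\epsilon>0$, and put $e_k=\gamma r_k$. Then

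$$\delta_j=\delta_s=(\mu_j-\mu_{s+1})\frac{\epsilon^2}{1+\epsilon^2},\qquad \frac{\epsilon'}{\epsilon}=\frac{\gamma\theta_j+(1-\gamma)\mu_{s+1}}{\gamma\theta_j+(1-\gamma)\mu_j}.$$

Along the iteration $\epsilon\to0$, and the last quotient tends to $\sigma_j$. Hence the factor in (2.9) cannot be reduced for any spectrum with $g>0$. The same holds for $\sigma_j$ in (3.6) whenever $\mu_j>\mu_{j+1}$.

## 5. Conclusion

With a common linear preconditioner, the preconditioned inverse subspace iteration never makes a Ritz value worse. With independent columnwise solves, errors can move from the leading Ritz values to the trailing ones, but no leading sum of reciprocal errors increases. Once the total error is below the gap at the end of the block, the sharp vector estimate holds for this total, for every block size and every accuracy $\gamma<1$. Under the same condition, each Ritz value keeps its cluster robust factor.

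The one-step estimates involve only sums of Ritz values, so they transfer to larger trial subspaces, although they do not describe the acceleration which these can provide. We have not determined the best constant in (3.6). In particular, it remains open whether, for equal accuracies, it can be replaced by $g/(g-\delta_s^{(0)})$, which Theorem 2.6 provides for $j=s$.
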